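# On the Help of Programs Beyond Their Size: Ordinal Shot Bounds and Three-Shot Verifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standardisers, comparators and verifiers receive an index of a recursively enumerable language, whereas a learner sees only a text. We ask when the index can be replaced by a text together with an upper bound on an index, without enlarging the bound on the number of shots.

For standardisers and comparators we settle this for every constructive ordinal bound α. The replacement is possible for all classes if α is written in Cantor normal form. It is possible for all classes and all notations for α if and only if α < ω². The same holds for arbitrary properties of languages. This answers a question of Hoyrup and Rojas, who treated the finite levels of the effective difference hierarchy and left the transfinite ones open, beginning with ω.

Verifiers behave differently. Some class has a three-shot verifier, although no constant number of shots suffices once the index is replaced. Over a Kolmogorov numbering, the number of shots then needed is in the worst case linear in the bound on the index. In all three models, the existence of a recursive estimate on the number of shots is preserved.

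## 1. Introduction

In the inductive inference of formal languages, a machine reads a list of the members of a language, called a *text*, and revises its guesses until it reaches a correct one (see Gold [8]). One may instead hand the machine a program, or *index*, for the language. This leads to *standardisers*, which map all indices of a language to one canonical index (see Kinber [12] and Freivald and Wiehagen [5]). Gao, Jain, Stephan and Zeugmann [7] added *comparators*, which decide whether two indices describe the same language, and *verifiers*, which decide whether an index describes the language of a text. Each guess of such a machine is called a *shot*.

The question behind these models is what a program reveals that a text does not. It does reveal something, since some r.e. class has a 2-shot standardiser and is not behaviourally correctly learnable [7, Example 4]. But the standardiser in that example only runs the program and looks at its size. We therefore compare machines that receive an index with *black-box* machines, which receive a text and an upper bound on some index of its language.

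Learning with such a bound was introduced by Freivald and Wiehagen [5]. Jain and Sharma [10, 11] studied it for languages and related learning to standardisation in the limit, where shots are not counted. Barak et al. [2] showed that oracle access and a size bound suffice for decidable promise properties of programs. The closest earlier result is due to Hoyrup and Rojas [9, Theorem 3.3]. For every fixed $n$, they prove that a property is $n$-r.e. from indices iff it is $n$-r.e. from texts with a size bound. They ask for which levels of the effective difference hierarchy this holds, and in particular whether it holds at level ω [9, Section 6]. Similarly, Gao et al. [7, Section 5] propose to let the number of shots depend recursively on the index, following an idea of Freivald [4].

We determine what happens beyond constant bounds, using the ordinal counters of Freivalds and Smith [6]. Table 1 summarises the results. It is known that the power of ordinal counters can depend on the notation (see Ershov [3] and Ambainis, Freivalds and Smith [1]). Here both machines use the *same* notation, and its choice decides whether they are equally powerful.

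| Model | Shots with an index | Shots of a black-box machine |
|---|---|---|
| Standardiser, comparator, or property test | Any notation for α < ω² | Same bound (Thm 1) |
| | Any α in Cantor normal form | Same bound (Thm 1) |
| | Recursive estimate | Recursive estimate (Thm 2) |
| | A suitable notation for any α ≥ ω² | Same bound can fail (Thm 3) |
| Verifier | Recursive estimate | Recursive estimate (Prop 2) |
| | 2 | At most 3 (Prop 3) |
| | 3 | No constant in general (Thm 4) |

Table 1: Replacing an index by a text and a size bound

Hoyrup and Rojas use one self-referential program for each sequence of languages that it may have to imitate. The length of these sequences is governed by the number of shots. If this number depends on the program, the construction becomes circular. We keep their grouping of programs, but use it only for the finitely many terms of the Cantor normal form. Within one term, a fixed supply of programs is reused by means of an exchange game.

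Sections 2 and 3 fix the notation and the models. Section 4 contains the main results, and Section 5 lists open problems.

## 2. Preliminaries

For recursion theory we refer to Rogers [13]. Let $W_0,W_1,\ldots$ be an acceptable numbering of the r.e. subsets of $\mathbb N$, and let $W_{e,s}$ be the finite part of $W_e$ enumerated by stage $s$. A class is *1–1 r.e.* if it is given by an r.e. set of indices of pairwise distinct languages.

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it. A *text* for $X$ is an infinite sequence $T$ with content $X$, and $T[s]$ is its prefix of length $s$.

By the recursion theorem, an effective construction of sets $V_0,V_1,\ldots$ may use a recursive function $g$ with $W_{g(z)}=V_z$. In a *Kolmogorov numbering*, every uniformly r.e. sequence has a linearly bounded recursive translation. There one can arrange $g(z)=O(z)$: translate the sequence whose member number $2^c(2z+1)$ is the $z$-th set of the $c$-th construction, and take a fixed point $c$.

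**Definition 1.** A *counter* is a nonempty recursive well-ordering with a partial recursive successor function and a recursive set of limit points. It is *additive* if it has no greatest element and carries a recursive binary operation $\boxplus$ which is strictly increasing in each argument. It is *normal* if it is a finite sum of *blocks*, each of which is a single point or an additive counter.

Up to recursive isomorphism, the counters are the nonempty sets $\{b:b<_{\mathcal O}a\}$ given by Kleene's notations $a$. We write $\infty$ for an extra point above a counter.

For $\beta\ge1$, the Cantor normal forms with exponents from a recursive copy of $\beta$ form an additive counter of type $\omega^\beta$, where $\boxplus$ is the natural sum. Hence the Cantor normal form $\omega^{\beta_1}+\dots+\omega^{\beta_n}$ provides a normal counter for every constructive ordinal $\alpha\ge1$. Moreover, *every* counter of type below ω² is normal. It has finitely many limit points, and the successor function identifies each of its blocks of type ω with $\mathbb N$.

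In an additive counter, let $m\ast S$ be the $\boxplus$-sum of $m$ copies of $S$, with a fixed bracketing. Raising the summands one at a time shows that

$$S'<S\quad\Longrightarrow\quad (m\ast S')+m\le m\ast S. \tag{1}$$

## 3. Learnability from Indices and from Texts

A *machine* works in effective steps and reads one symbol of each input text per step. In these steps it may fire *shots*, each carrying a value in $\mathbb N$. It *shows* the value of its latest shot, and before its first shot it shows a fixed *default* from $\mathbb N\cup\{?\}$. Its *result* is the value that it eventually shows.

**Definition 2.** Let $A$ be a counter. A machine is *$A$-shot* if its shots carry labels from $A$ which strictly decrease on every input. Its current label is that of its latest shot, or $\infty$ if there is none. A machine has the *recursive estimate* $b$ if $b$ is recursive and at most $b(z)$ shots are fired whenever the numerical part of the input is $z$.

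For $A=\{0,\ldots,n-1\}$ we obtain $n$-shot machines. Demanding the bounds on every input is no restriction, because offending shots can be suppressed.

**Definition 3.** Let $\mathcal L$ be any class of r.e. languages, and let $G\colon\mathcal L^r\to\mathbb N$.

(i) An *index machine* computes $G$ if its result on any indices of $X_1,\ldots,X_r\in\mathcal L$ is $G(X_1,\ldots,X_r)$.

(ii) A *black-box machine* computes $G$ if it has this result on every input $(k,T_1,\ldots,T_r)$ such that each $T_i$ is a text for $X_i$ and each $X_i$ has an index at most $k$.

(iii) A *standardiser* is an index machine computing some $G$ with $W_{G(X)}=X$ for all $X\in\mathcal L$. A *comparator* is an index machine computing equality on $\mathcal L^2$. Their black-box versions are defined by (ii).

(iv) A *verifier* receives an index of $X\in\mathcal L$ and a text for $Y\in\mathcal L$. Its result is "yes" if $X=Y$ and "no" otherwise. A *black-box verifier* receives, in place of the index, a text for $X$ and a bound $k$ on some index of $X$.

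In (iii) and (iv) the default is ?.

In each case exactly the indices are replaced, so a black-box verifier gets no bound for $Y$. An index supplies both a text and a bound. Hence a black-box machine always yields a machine of the original kind with the same counter, or with a recursive estimate if it has one. Our concern is the converse.

For functions $G$, positive results need only be proved for $r=1$. Indeed, a tuple of languages can be replaced by its join, and indices, texts and bounds translate effectively.

Next we connect these notions with those of Hoyrup and Rojas. For sets $(U_a)_{a\in A}$, let $\mathrm D_A(U_a)$ consist of the points for which the least $a$ such that $U_a$ contains the point exists and has parity opposite to that of $\infty$. An *effectively open* class consists of the supersets of the members of an r.e. list of finite sets. Let $\mathcal C\subseteq\mathcal L$.

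- $\mathcal C$ is *Markov-$A$-r.e.* if, on the indices of members of $\mathcal L$, its index set agrees with $\mathrm D_A(U_a)$ for uniformly r.e. sets $U_a$.
- $\mathcal C$ is *K-$A$-r.e.* if there are uniformly effectively open classes $U_{k,a}$ such that $\mathcal C$ agrees with $\mathrm D_A(U_{k,a})$ on the members of $\mathcal L$ having an index at most $k$.

This covers the effective topological spaces of [9], where a computable point is identified with the set of numbers of its basic neighbourhoods.

**Proposition 1.** *A class $\mathcal C\subseteq\mathcal L$ is Markov-$A$-r.e. (K-$A$-r.e.) iff an $A$-shot index machine (black-box machine) with default $0$ computes its characteristic function on $\mathcal L$.*

*Proof.* Given the sets, fire whenever a smaller $a$ is found whose set contains the input. The label is $a$, and its parity determines the value.

Conversely, by suppressing shots we may assume that the values fired are $1,0,1,\ldots$. Replace a label $a$ by $a+1$ where necessary, so that exactly the shots of value $1$ have parity opposite to $\infty$. The labels still decrease strictly from $\infty$, because their parities alternate.

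For an index machine, let $U_a$ be the set of inputs on which label $a$ is used. For a black-box machine, let $U_{k,a}$ consist of the supersets of $\mathrm{content}(\sigma)$ for all $\sigma$ such that label $a$ is used on $(k,\sigma)$. Suppose $X\in\mathcal L$ has an index at most $k$, and $a$ is least with $X\in U_{k,a}$. A witness $\sigma$ extends to a text for $X$, on which $a$ is the last label. So the parity of $a$ gives the correct value. If there is no such $a$, the correct value is $0$. ∎

## 4. Standardisability, Comparability, Verifiability

We begin with the exchange game. Its parameters are a number $k$, a finite set $D$, a value $v_0$ and a starting stage.

There are *seats* $0,\ldots,k$. Each seat has two *players*, an *anchor* and a *rover*. Every player holds a finite set, initially $D$, and has a value, initially $v_0$. Seat $i$ is *in use* at stage $t$ if $D\subseteq W_{i,t}$ and no player has left from it. It is *ready* if it is in use and its players have the same value, called the value of the seat. Each stage $t$ after the starting stage has three parts.

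1. Events are supplied from outside. A player may *change*, that is, receive a different value. A player may also *leave*, after which it takes no further part.
2. While there are ready seats $i,j$ of different values such that the rover at $i$ holds a subset of $W_{j,t}$ and the rover at $j$ holds a subset of $W_{i,t}$, these rovers exchange seats. They keep their sets and values.
3. At each seat $i$ in use, the anchor's set becomes $W_{i,t}$. So does the rover's set if the seat is not ready.

An exchange makes both seats unready, and each stays unready at least until a change occurs there. Thus part 2 terminates, and finitely many changes permit only finitely many exchanges. A player at seat $i$ always holds a subset of $D\cup W_{i,t}$, so the sets held only grow.

An *observation* is a pair $(i,t)$ such that seat $i$ is ready at the end of stage $t$. Its set is $W_{i,t}$ and its value is that of the seat. A sequence of observations is *alternating* if the stages strictly increase, each set is contained in the next, and consecutive values differ.

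**Lemma 1.** *Let $(i_1,t_1),\ldots,(i_q,t_q)$ be alternating, and let $c$ changes occur in stages $t_1+1,\ldots,t_q$. Then $q\le2(c+k+1)$.*

*Proof.* Let $n'$ denote the least position after $n$ with the same seat, if there is one. Call $n$ *quiet* if $n'$ exists and no change occurs at seat $i_n$ in stages $t_n+1,\ldots,t_{n'}$. At most $c+k+1$ positions are not quiet.

Let $n$ be quiet. As seat $i_n$ is ready at $t_{n'}$, it takes part in no exchange in these stages, and nobody leaves from it. So it stays ready with the same value, and its rover keeps a subset of $W_{i_n,t_n}$. In particular $n'\ge n+2$. The position $m=n'-1$ thus has a different seat and a different value.

Suppose that $m$ is quiet too. Then $m'>n'$, so at the end of stage $t_{n'}$ both seats are ready with different values. The rover at $i_n$ holds a subset of
$$W_{i_n,t_n}\subseteq W_{i_m,t_m}\subseteq W_{i_m,t_{n'}},$$
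and the rover at $i_m$ holds a subset of $W_{i_m,t_m}\subseteq W_{i_n,t_{n'}}$. Part 3 affects neither readiness nor the rovers of ready seats. So part 2 of this stage could not have ended, a contradiction.

Hence $n\mapsto n'-1$ maps the quiet positions injectively to positions that are not quiet. ∎

A text $T$ is matched with the game by the following procedure, called the *follower*, which may be started at any step. Suppose its previous adoption took place at step $s'$ and concerned an observation of stage $t'$; initially $s'=t'=0$. At step $s$ it *adopts* the first observation $(i,t)$, if any, with
$$t'<t\le s\quad\text{and}\quad \mathrm{content}(T[s'])\subseteq W_{i,t}\subseteq\mathrm{content}(T[s]).$$
The adopted observations have increasing stages and increasing sets.

**Lemma 2.** *Let $X\supseteq D$ have an index at most $k$. Assume that*

*(a) only finitely many changes occur;*

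*(b) no player leaves from a seat $i$ with $W_i=X$;*

*(c) every player that never leaves and whose sets have union $X$ eventually has the value $v$.*

*Then, on every text for $X$, the follower adopts infinitely many observations, and almost all of them have the value $v$.*

*Proof.* Let $i\le k$ and $W_i=X$. Seat $i$ is eventually always in use, so its anchor ends with the value $v$. By (a), the seat has a final rover with a final value. If this value differed from $v$, the seat would eventually never be ready. The rover's sets would then have union $X$, contradicting (c). So seat $i$ is eventually always ready with value $v$.

After any adoption, this seat provides an observation that is eligible at all sufficiently late steps. Thus there are infinitely many adoptions. A seat $j$ occurring in infinitely many of them satisfies $W_j=X$, by the two inclusions required for adoption. The first paragraph applies to each such seat. ∎

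We can now prove the main positive result. It makes no effectiveness assumption on the class.

**Theorem 1.** *Let $A$ be a normal counter, let $\mathcal L$ be any class of r.e. languages, and let $G\colon\mathcal L^r\to\mathbb N$. If an $A$-shot index machine computes $G$, then so does an $A$-shot black-box machine with the same default.*

*Proof.* Assume $r=1$ and let $F$ be the index machine. Number the blocks of $A$ from the top as $C_1,\ldots,C_n$, and put $C_0=\{\infty\}$.

*The indices.* Fix $k$; the construction is uniform in $k$. Consider the tree of depth $n+1$ in which each inner node has $2(k+1)$ children. The recursion theorem provides an index for each leaf. The value and label of a leaf at stage $t$ are those of $F$ on its index after $t$ steps.

Some nodes $u$ get *opened*, at a stage $t_u$ and with data $(D_u,v_u,a_u)$. At that stage all leaves extending $u$ show $v_u$, and $a_u$ is the largest of their labels. The root is opened at stage $0$ with the empty set, the default and $\infty$.

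When $u$ is opened, a game with parameters $k,D_u,v_u$ and starting stage $t_u$ begins. Its players are the children of $u$. Each player $w$ also has a label $\lambda_w$, initially $a_u$.

An event happens to a player $w$ that has not left whenever all leaves extending $w$ show one and the same value $v$, different from the value of $w$. Let $a$ be the largest of their labels. Each of these leaves has fired since the value and label of $w$ were last set, so $a<\lambda_w$.

- If $a$ is in the block of $a_u$, then $w$ changes to $v$, and we put $\lambda_w:=a$.
- Otherwise $w$ leaves, and $\lambda_w$ is not altered. The node $w$ is opened with the set it holds, the value $v$ and the label $a$.

An opened node $u$ of depth $d$ has $a_u\in C_j$ for some $j\ge d$. So no leaf is opened, and the construction is well defined. Each game has finitely many changes, since $A$ is well-ordered.

The index of a leaf enumerates all sets held by players on the path to that leaf. If a player $w$ never leaves, then every leaf extending $w$ enumerates exactly the union of the sets held by $w$. Indeed, the sets of its ancestors are contained in its initial set, and its descendants never play.

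*The black-box machine.* On input $(k,T)$ the machine starts at the root. Suppose it is at node $u$ at step $s$. If some child $w$ has been opened by stage $s$ and $D_w\subseteq\mathrm{content}(T[s])$, the machine moves to one such $w$, fires $v_w$, and starts the follower for the game of $w$. Otherwise it performs a step of the follower for the game of $u$. If this step adopts an observation whose value is not the one shown, it fires that value.

*Correctness.* Let $T$ be a text for $X\in\mathcal L$, where $X$ has an index at most $k$. Let $u$ be the last node reached. Then $D_u\subseteq X$, and we check the hypotheses of Lemma 2 with $v=G(X)$. Condition (a) was noted above. A player leaving from a seat $i$ with $W_i=X$ would be opened with a subset of $X$, and the machine would move on. So (b) holds. For a player as in (c), all leaves extending it have indices of $X$. They eventually all show $G(X)$, and then the player has this value. By Lemma 2, the result is $G(X)$.

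*The labels.* We label the shots fired at a node $u$, including the shot on arrival, within the block $C$ of $a_u$. Successive nodes have strictly lower blocks, so it suffices to make the labels decrease at each node.

If $C$ is a single point, no change can occur, and every observation has the value $v_u$. So only the shot on arrival is fired, and it gets this point as its label. At the root no shot is fired at all.

If $C$ is additive, let $S(t)$ be the $\boxplus$-sum of the labels $\lambda_w$ of the children of $u$ at the end of stage $t$, in a fixed order and bracketing. Then $S$ never increases, and it decreases at every stage with a change. Assign $S(t_u)$ to the shot on arrival, and $S(t)$ to a shot caused by an observation of stage $t$.

The observations causing shots with the same assigned $S$ form an alternating sequence with no change in between. By Lemma 1, at most $m=2k+3$ shots are assigned the same $S$. Give the $j$-th of them the label
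$$(m\ast S)+(m-j).$$
These labels lie in $C$, can be computed when they are needed, and strictly decrease by (1). ∎

For recursive estimates a single game is enough.

**Theorem 2.** *If an index machine with a recursive estimate computes $G\colon\mathcal L^r\to\mathbb N$, then so does a black-box machine with a recursive estimate.*

*Proof.* Let $r=1$, and let $F$ be the machine and $b$ its estimate. For each $k$, play the game with $D=\emptyset$ and with the default as $v_0$. Each player $p$ has an index $g(k,p)$ enumerating the union of its sets. It changes whenever $F$ shows a new value on this index, and nobody leaves. There are at most $B(k)=\sum_p b(g(k,p))$ changes.

The black-box machine runs the follower and fires each adopted value that differs from ? and from the value shown. It is correct by Lemma 2. By Lemma 1 it fires at most $2(B(k)+k+1)$ shots. ∎

Theorem 1 relies on adding labels. We show next that, from ω² on, the theorem fails for suitable counters. The idea is to make the black-box machine descend through its counter while each of finitely many indices, in turn, is spared one stretch of the descent.

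**Theorem 3.** *Let $\alpha\ge\omega^2$ be constructive.*

*(i) There are a counter $A$ of type α and a 1–1 r.e. class $\mathcal L$ of finite languages which has an $A$-shot standardiser but no $A$-shot black-box standardiser. Moreover, some subclass of $\mathcal L$ is Markov-$A$-r.e. but not K-$A$-r.e.*

*(ii) There are a counter $A$ of type α and a class which has an $A$-shot comparator but no $A$-shot black-box comparator.*

*Proof.* We prove (i) and then adapt the construction.

*The counter.* Write $\alpha=\omega\cdot(\beta+\omega^\delta)+\omega\cdot m+n$ with $\delta\ge1$ and $m,n$ finite. Start with a recursive well-ordering $H$ of type $\beta+\omega^\delta$. Fix a recursive cofinal sequence $c_0<c_1<\cdots$ in it such that the final segment from $c_0$ has type $\omega^\delta$.

The construction enlarges $H$. For each $j\ge1$ it may, at most once, insert immediately below $c_j$ finitely many copies of a bounded interval of the current ordering above $c_0$. Ordinals below $\omega^\delta$ are closed under addition. So, by induction, each insertion has type below $\omega^\delta$. In the final ordering, the interval from $c_0$ to any $c_j$ is a finite sum of orderings of such types. Hence the final $H$ is a well-ordering of the original type. It is recursive if we code each new point together with its stage of insertion.

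Let $A$ be $H\times\mathbb N$, ordered lexicographically, followed by a standard copy $E$ of $\omega\cdot m+n$. This is a counter of type α.

*Attempts and trials.* List all programs that might be black-box machines. An *attempt* against such a program $M$ owns two pairs of languages, initially empty. Their four indices are known by the recursion theorem, and $k$ denotes the largest. The attempt always runs $M$ with the bound $k$.

A *trial* on one of the pairs, starting from a finite sequence $\sigma$, proceeds as follows. Let $U$ be the union of $\mathrm{content}(\sigma)$ and the two languages of this pair. Enlarge these languages to $U\cup\{x\}$ and $U\cup\{y\}$, where $x\ne y$ are numbers not used before in the construction. These two finite sets form a *version*, which is *current* until the next trial on the same pair. Its *mark* is the label of $M$ after reading $\sigma$.

The trial then searches for an extension of $\sigma$, with content inside one of the two sets, on which $M$ fires a further shot. An extension is accepted once all labels used on it are seen to lie in $A$ and to decrease. Unless stated otherwise, the next trial starts at once from the extension found.

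An index $e$ *visits* a version at the first stage $s\ge e$, if any, at which the version is current and $W_{e,s}$ is one of its two sets. At each stage, visits are recorded before the attempts act.

*The course of an attempt.* A new attempt chooses a point $c=c_j$ with $j\ge1$, above all points of $H$ named by earlier attempts. In its *opening*, it makes trials on the first pair, beginning with the empty sequence, until the label of $M$ on the extension found is some $(p,l)\in H\times\mathbb N$.

If this happens at stage $s$, put $N=s+1$ and let $Z_0$ be the interval $[c,\max(c,p)]$ of the current $H$. Insert copies $Z_1>Z_2>\dots>Z_{2N-1}$ of $Z_0$ immediately below $c$. Cancel all attempts that were started after this one. A cancelled attempt never acts again, but its current versions stay current.

Any later insertion is made either by an older attempt, below these copies, or by a future attempt, above $Z_0$. So $Z_0\cup\dots\cup Z_{2N-1}$ remains an interval. For $r<N$, let *zone* $r$ be $(Z_{2r}\cup Z_{2r+1})\times\mathbb N$. Let zone $N$ consist of all labels below these zones.

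The attempt continues in *rounds*. When the label on the extension found enters a new zone $r$, round $r$ begins at once from this sequence $\sigma_r$, with trials on the first pair. Some rounds may be skipped. There is one special rule.

> If $r<N$ and the index $r$ visits a version of the first pair made in round $r$, then the current search is abandoned at once. The attempt returns to $\sigma_r$ and makes the remaining trials of round $r$ on the second pair.

At every stage we also start an attempt against the first program that has no uncancelled attempt. Each attempt cancels others at most once. So, by induction, every program gets an attempt that is never cancelled.

*The class.* The opening consists of one run of trials with decreasing marks, and each round consists of at most two such runs. So every attempt makes finitely many trials. Let $\mathcal L$ consist of the final languages of all pairs on which a trial is made. They are finite, and the fresh numbers make them pairwise distinct. Hence $\mathcal L$ is 1–1 r.e.

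Let $M$ be an $A$-shot black-box machine. In its uncancelled attempt, the search of the last trial never succeeds. The starting sequence of this trial extends to texts for both languages of the pair, and $M$ has the same result on these texts. Thus $M$ is not a black-box standardiser for $\mathcal L$. Nor does it compute the characteristic function of the class $\mathcal C$ of first members of pairs, whatever its default.

*Claim. The marks of the versions visited by an index strictly decrease. An index $e<N$ visits at most one version made in round $e$.*

Suppose $e$ visits $V$ and later $V'$. One of the fresh numbers of $V$ then lies in a set of $V'$. So $V'$ belongs to the same attempt and is younger. If the two were made in different rounds, or only $V$ was made in the opening, then the mark of $V'$ is lower by the order of the zones. The marks also decrease during the opening.

Within one round, the versions of the second pair are younger than those of the first pair and contain none of their fresh numbers. So if $V$ and $V'$ were made in the same round, they belong to the same pair, and again the mark decreases.

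Finally, let $e<N$. The first version of round $e$ visited by $e$ must belong to the first pair, since only such a visit starts trials on the second pair. After this visit, no further version of the first pair is made in the round. This proves the claim.

*The standardiser.* Whenever $e$ visits a version, fire the known index of the language that currently equals $W_{e,s}$. If $W_e\in\mathcal L$, then the last version visited by $e$ is the final version of the pair of $W_e$. So the result is correct and depends only on $W_e$.

It remains to label the shot. Let $\mu$ be the mark of the version.

- For a version from the opening, use $\iota(\mu)$, where $\iota$ is a recursive order embedding of $E\cup\{\infty\}$ into $\{c_j,\ldots,c_{j+m}\}\times\mathbb N$.
- For a version from round $r$ with $r<e<N$, move $\mu$ down by one copy, from $Z_q\times\mathbb N$ to the corresponding point of $Z_{q+1}\times\mathbb N$.
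- For a version from round $r=e<N$, use the least point of $Z_{2e+1}\times\mathbb N$.
- In all other cases, use $\mu$.

If the opening never ends, the labels decrease by the claim. Otherwise an index $e\ge N$ visits no version from the opening, so its labels are the marks themselves. An index $e<N$ first uses decreasing labels that are at least $(c,0)$. It then uses decreasing labels in $(Z_1\cup\dots\cup Z_{2e})\times\mathbb N$, then at most one label in $Z_{2e+1}\times\mathbb N$, and finally decreasing marks in zones numbered above $e$. Each of these ranges lies below the preceding ones, so the standardiser is $A$-shot.

Firing $1$ or $0$ in place of the index computes the characteristic function of $\mathcal C$. Together with Proposition 1, this proves (i).

*Comparators.* For (ii), run the construction against machines with two input texts. Now $\sigma$ is a pair of sequences of equal length, and its content is the union of their contents. A trial searches for an extension in which each component has its content inside one of the two sets. In the definition of visits, in the special rule and in the labels, replace indices by codes of pairs of indices. Such a code visits a version when each of its two enumerated sets is a set of that version. The claim and the analysis of the labels are unchanged.

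Let the class consist of the two languages of the last version made by each attempt. At a visit, the comparator fires "yes" if the two sets are equal and "no" otherwise. Indices of members of the class from different attempts never visit a version together. On them the comparator fires a single "no" as soon as both have enumerated a number. This is an $A$-shot comparator.

For an $A$-shot black-box machine, let $X,X'$ be the languages of the last trial of its uncancelled attempt. The machine has the same result on suitable texts for $(X,X)$ and for $(X,X')$, so it is not a black-box comparator. ∎

Theorems 1 and 3, Proposition 1 and the remarks after Definition 1 give the answer to the question of Hoyrup and Rojas.

**Corollary 1.** *For a counter $A$, consider the following statements.*

*(a) Every class with an $A$-shot standardiser has an $A$-shot black-box standardiser.*

*(b) Every class with an $A$-shot comparator has an $A$-shot black-box comparator.*

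*(c) In every class, the Markov-$A$-r.e. and the K-$A$-r.e. subclasses coincide.*

*For every constructive $\alpha\ge1$, all three hold for the normal counters of type α. Each of them holds for all counters of type α iff $\alpha<\omega^2$.*

We turn to verifiers. Theorems 1 and 2 do not apply to them, since the second language comes without a size bound. Recursive estimates are nevertheless preserved. The argument adapts the passage from learners to comparators in [7, Proposition 5].

**Proposition 2.** *If $\mathcal L$ has a verifier with recursive estimate $b$, then it has a black-box verifier with estimate $1+2\sum_{i\le k}b(i)$.*

*Proof.* Let $V$ be the verifier, and let the input texts be for $X$ and $Y$. For each $i\le k$ keep a sequence $\sigma_i$, initially empty. Search for an extension of $\sigma_i$, with content inside $X\cup Y$, on which $V$ with index $i$ fires a further shot. Replace $\sigma_i$ by it whenever one is found. Show "yes" while the contents of all $\sigma_i$ have appeared in both texts, and "no" otherwise.

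There are at most $\sum_{i\le k}b(i)$ replacements, and each switch to "no" needs one. This gives the estimate.

If $X=Y$, the result is "yes". Let $X\ne Y$, and let $W_i=X$ with $i\le k$. If the final $\sigma_i$ had its content inside $X\cap Y$, it would extend to texts for $X$ and for $Y$ on which $V$ with index $i$ has the same result. This is impossible, so the result is "no". ∎

With two shots the loss is at most one shot. The proof uses groups of indices in the manner of [9].

**Proposition 3.** *Every class with a 2-shot verifier has a 3-shot black-box verifier.*

*Proof.* Let $V$ be the verifier. For $y\in\mathbb N$ and $i,j,j'\le k$, the recursion theorem gives indices $g(k,y,i,j,j')$ which behave as follows.

1. All indices with the same $(k,y,i)$ copy $W_i$, until a sequence $\tau_1$ with content inside $W_y$ is found on which $V$ shows "no" for all of them. Let $D_1$ be the set enumerated so far.
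2. Those among them with the same $j$ wait until $D_1\subseteq W_j$. They then copy $W_j$, until an extension $\tau_2$ of $\tau_1$ with content inside $W_j$ is found on which $V$ shows "yes" for all of them. Let $D_2$ be the set enumerated so far.
3. Each of these indices waits until $D_2\subseteq W_{j'}$ and then copies $W_{j'}$.

Given $k$ and texts for $X$ and $Y$, first fire "yes". Fire "no" on finding a completed part 1 with $D_1\subseteq X$ and $\mathrm{content}(\tau_1)\subseteq Y$. After that, fire "yes" on finding a completed part 2 with $D_2\subseteq X$ and $\mathrm{content}(\tau_2)\subseteq Y$.

Suppose the third shot is fired. The index with $W_{j'}=X$ in that group is an index of $X$, and $V$ has spent both shots for it on $\tau_2$. Since $\tau_2$ extends to a text for $Y$, we get $X=Y$.

If $X\ne Y$, then part 1 ends for $W_i=X$ and $W_y=Y$, since otherwise $V$ would fail on an index of $X$. So the result is "no". If $X=Y$ and the second shot is fired, then part 2 ends for the group found and $W_j=X$, for the same reason. So the result is "yes". ∎

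With three shots, Proposition 2 gives the bound $6k+7$. Over a Kolmogorov numbering this is optimal up to a constant factor.

**Theorem 4.** *There is a class of finite languages which has a 3-shot verifier but no $n$-shot black-box verifier for any $n$. If the numbering is a Kolmogorov numbering, there is moreover an $\varepsilon>0$ such that every black-box verifier for this class fires, for infinitely many $k$, at least $\varepsilon k$ shots on some admissible input with bound $k$.*

*Proof.* For each $a\in\mathbb N$ we run an attempt against a program $M$, in such a way that each program is attacked for infinitely many $a$. Different attempts use disjoint sets of numbers. Attempt $a$ puts $m=2^a$ and owns the indices $g(2^{a+1}+j)$ for $j\le m$. Let $k$ be the largest of them; $M$ is run with the bound $k$.

*The attempt.* There are phases $0,\ldots,m$. Phase $j$ starts, at some stage $n$, with a finite *base* $B$ and two sequences $\sigma,\tau$ of equal length. Their contents lie in $B$, and $M$ has fired at least $j$ shots on them. For $j=0$ the base and the sequences are empty.

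The phase has rounds $r=0,\ldots,n+1$, each lasting at least one stage. Round $r$ takes fresh numbers $x_r,y_r$, and its languages are
$$X_r=B\cup\{x_0,\ldots,x_r\},\qquad Y_r=B\cup\{y_r\}.$$
It enumerates $X_r$ into $W_{g(2^{a+1}+j)}$. It ends when an extension $(\sigma_r,\tau_r)$ of $(\sigma,\tau)$ is found on which $M$ fires a further shot, where the content of $\sigma_r$ lies in $X_r$ and that of $\tau_r$ lies in $X_r$ or in $Y_r$. In phase $m$ no search is made, and round $0$ lasts for ever.

An index $e$ *takes part* in round $r$ if $W_{e,s}\in\{X_r,Y_r\}$ at some stage $s\ge e$ during the round. If all $n+2$ rounds end, select a round $r$ which is not, for any $e\le n$, the last round of this phase in which $e$ took part. The next phase starts with the base $X_r\cup Y_r$ and the sequences $\sigma_r,\tau_r$.

Each attempt has exactly one round that never ends. The class consists of the two languages $X,Y$ of each such round.

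*The lower bound.* Here $X$ has an index at most $k$. If the endless round lies in a phase $j<m$, then $M$ cannot give different results on texts for $(X,X)$ and for $(X,Y)$ extending $(\sigma,\tau)$. So every attempt against a correct black-box verifier reaches phase $m$, and that verifier fires at least $2^a$ shots on an admissible input with bound $k$.

This happens for infinitely many $a$. The corresponding $k$ are unbounded, because the languages $X$ are distinct. In a Kolmogorov numbering we have $k=O(2^a)$, with a constant independent of $M$.

*The verifier.* On input $(e,T)$, consider $W_{e,s}$ and $\mathrm{content}(T[s])$ at each step $s\ge e$. If both are languages of one and the same round in progress at stage $s$, the *verdict* says whether they are equal. If they contain numbers from different attempts, the verdict is "no". Otherwise there is no verdict. The verifier fires each verdict that differs from the value shown.

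The result is correct whenever $W_e$ and $\mathrm{content}(T)$ belong to the class. If they come from different attempts, one shot is fired. So let them come from the same attempt.

First, all verdicts in one phase agree. If none of them involves a set $Y_r$, all are "yes". Suppose one involves $Y_r$. This set is incomparable under inclusion with every other language of the phase, so all verdicts of the phase are given in round $r$. They agree because $X_r$ and $Y_r$ are incomparable.

Second, suppose that "no" is given in round $r$ of a completed phase, which started at stage $n$. Then $y_r$ lies in a member of the class. Of the numbers introduced in this phase, only those in the next base lie in members of the class. Hence $r$ is the selected round.

If $e$ had taken part in an earlier phase, then $e\le n$. By the choice of $r$, the index $e$ would also take part in some round $r'>r$ of this phase. Then $W_e$ would contain $x_{r'}$ or $y_{r'}$, neither of which is in the next base. This is a contradiction.

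So "no" can occur only in the first phase with a verdict and in the last phase reached. The values fired therefore form a subsequence of no, yes, no. On all other inputs we suppress any shot after the third. ∎

## 5. Conclusions and Open Problems

For standardisers, comparators and properties of languages, a program helps only through its output and its size, provided that shots are bounded by a normal counter or by some recursive estimate. For arbitrary notations this remains true exactly below ω². Verifiers can extract more from a program, and three is the least number of shots at which this advantage can exceed every constant.

Several questions remain. Normality is sufficient for the statements of Corollary 1, but we have no intrinsic description of all counters that satisfy them. The counterexample in Theorem 3 needs to be correct only on indices from its class, and we do not know whether there is one within the class of all r.e. languages. Finally, the class in Theorem 4 is not claimed to be uniformly r.e. It would be interesting to know whether the same separation occurs for 1–1 r.e. classes or for indexed families.
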